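\documentclass{llncs}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\Rsig}{\mathcal{R}}
\newcommand{\Fsig}{\mathcal{F}}
\newcommand{\Tsig}{\mathcal{T}}
\newcommand{\DES}{\mathcal{E}}
\newcommand{\Rsch}{\mathbf{R}}
\newcommand{\ShexSch}{\mathbf{S}}
\newcommand{\Fint}{F_{\mathrm{int}}}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\IriSet}{\mathbf{Iri}}
\newcommand{\BlankSet}{\mathbf{Blank}}
\newcommand{\LitSet}{\mathbf{Lit}}
\newcommand{\Dom}{\mathbf{Dom}}
\newcommand{\LitSym}{\mathit{Lit}}
\newcommand{\Triple}{\mathit{Triple}}
\newcommand{\tconstr}{\mathit{tc}}
\newcommand{\atmost}{\mathit{mult}^{\le 1}}
\newcommand{\atleast}{\mathit{mult}^{\ge 1}}
\newcommand{\ONE}{\mathord{\text{\normalfont\ttfamily 1}}}
\newcommand{\MAYBE}{\mathord{\text{\normalfont\ttfamily ?}}}
\newcommand{\MANY}{\mathord{\text{\normalfont\ttfamily *}}}
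\newcommand{\PLUS}{\mathord{\text{\normalfont\ttfamily +}}}
\newcommand{\fdep}{\Sigma_{\mathrm{fd}}}
\newcommand{\stdep}{\Sigma_{\mathrm{st}}}
\newcommand{\shexdep}{\Sigma_{\ShexSch}}
\newcommand{\dbl}{\mathbin{::}}

\title{Consistency of Fully-Typed Relational to RDF Data Exchange
by Adding a Sink}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We revisit a theorem of Boneva, Lozano, and Staworko: a fully-typed relational
to RDF data exchange setting with a target ShEx schema is \emph{consistent}
exactly when it is \emph{key-covered}. As in their proof, the IRI constructors
are assumed injective, and we show that this cannot be dropped. The original
proof obtains a solution by building an auxiliary graph from the schema and
attaching it to the exported data. We show that one node does the same job: a
\emph{sink} that has every type and receives every missing edge. This proves
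the theorem for solutions as originally defined, by dependencies. With one sink
per type, the same argument gives solutions whose typing also separates IRIs
from literals.
\end{abstract}

\section{Introduction}

In \emph{data exchange}, a source database is translated into a target format
by rules known as \emph{source-to-target tuple generating dependencies}
(st-tgds). A \emph{solution} is a target instance that contains what the rules
demand and obeys the target schema. A setting is \emph{consistent} when no
valid source database is left without a solution.

Boneva, Lozano, and Staworko~\cite{bls18} considered relational sources and
targets that are RDF graphs constrained by a \emph{Shape Expression schema}
(ShEx)~\cite{shex}. Their rules name the nodes of the graph by applying
\emph{IRI constructors} to database values. Their main theorem characterizes
consistency when the rules are \emph{fully-typed}, that is, when they declare
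the types of both ends of each edge in agreement with the schema. The
condition, called being \emph{key-covered}, says that the rules never give two
values to a single-valued property. It is easily seen to be necessary. For
sufficiency, one has to supply the edges that the schema requires and the
rules do not produce.

\begin{example}\label{ex:intro}
Take source relations $\mathit{Emp}(\underline{\mathit{id}},\mathit{name})$ and
$\mathit{Works}(\underline{\mathit{id}},\mathit{dept})$, with keys underlined,
and the target schema
\begin{align*}
\mathsf{TEmp}&\to\{\mathsf{name}\dbl\LitSym^{\ONE},\
                   \mathsf{dept}\dbl\mathsf{TDept}^{\ONE}\},\\
\mathsf{TDept}&\to\{\mathsf{label}\dbl\LitSym^{\ONE},\
                    \mathsf{head}\dbl\mathsf{TEmp}^{\ONE}\}.
\end{align*}
The rules use two constructors $f$ and $g$:
\begin{align*}
\mathit{Emp}(e,n)&\Rightarrow\Triple(f(e),\mathsf{name},n)\land
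  \mathsf{TEmp}(f(e))\land\LitSym(n),\\
\mathit{Works}(e,d)&\Rightarrow\Triple(f(e),\mathsf{dept},g(d))\land
  \mathsf{TEmp}(f(e))\land\mathsf{TDept}(g(d)).
\end{align*}
From the facts $\mathit{Emp}(1,\text{Ann})$, $\mathit{Emp}(2,\text{Bob})$, and
$\mathit{Works}(1,7)$ they produce a graph in which Bob has no department and
department $7$ has neither a label nor a head. Inventing a node for each
missing edge never ends, since a new department needs a head, who needs a
department. Instead, add one node $\omega$, give it all the types, and send
every missing edge to it, including those missing from $\omega$ itself. The
result satisfies all the dependencies that express the schema.\qed
\end{example}

This repair always works, because \emph{every multiplicity allows exactly one
edge} and $\omega$ has whichever type that edge calls for. For fully-typed
settings with injective constructors, we give:
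\begin{itemize}
\item a proof of the characterization \cite[Theorem~1]{bls18} that adds a
  single node, and whose construction consults neither the multiplicities nor
  the way the shapes refer to one another;
\item a variant with one sink per type, in which only literals have the type
  $\LitSym$ and only IRIs have shapes;
\item a direct proof that being key-covered is decidable
  \cite[Theorem~2]{bls18}.
\end{itemize}
The proofs use no external result.

\medskip\noindent
\textbf{Related Work.} \textit{Consistency.}
The original proof \cite[Appendix~C.1]{bls18} runs the chase~\cite{fkmp} with
the st-tgds and checks that no upper bound of the schema is exceeded. It then
creates a blank node for each pair of a shape and a predicate required by it,
and defines three sets of facts: one types these nodes, one links them to one
another according to the schema, and one links the data to them. Our
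Lemma~\ref{lem:export} is the first step of that proof, stated once for both
directions and without the chase. The simplification lies in the second step,
where the auxiliary graph disappears.

The same authors later treated rules that need not be
fully-typed~\cite{bsl20}; see also Lozano's thesis~\cite{thesis}. That more
general result goes through type propagation and the sets of types forced to
occur together on a node, neither of which is needed here. Our variant with
one sink per type is close to these earlier constructions, since it amounts to
indexing new nodes by sets of types when all the sets are singletons.
Decidability is obtained in~\cite{bls18} from a theorem of Klug and
Price~\cite{klug}. We use the standard argument that a counterexample can be
assembled from rule bodies, which also underlies~\cite{bsl20}.

\smallskip\noindent
\textit{Sinks.}
The node $\omega$ combines two familiar devices. One is the dead state that
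makes a deterministic automaton complete~\cite{hu}. The other is the
one-element structure in which every fact holds, known in the study of the
chase as the critical instance~\cite{marnette}. Our contribution is to observe
that together they suffice for this theorem.

\medskip\noindent
\textbf{Organization.}
Sections~\ref{sec:prelim}--\ref{sec:exchange} recall the framework
of~\cite{bls18}. Section~\ref{sec:consistency} states the results and
Section~\ref{sec:conclusion} concludes. Complete proofs are in
Appendix~\ref{app:proofs}; the proof of the main theorem is
Appendix~\ref{app:main}.

\section{Preliminaries}\label{sec:prelim}

\subsubsection*{Relational Databases.}
The set $\Dom$ of values is the disjoint union of the infinite sets $\IriSet$
(IRIs), $\LitSet$ (literals), and $\BlankSet$ (blank nodes). The literals
consist of infinitely many \emph{constants} and infinitely many \emph{null
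literals}. A \emph{relational schema} $\Rsch=(\Rsig,\fdep)$ has finitely many
relation symbols and functional dependencies. An \emph{instance} is a set of
facts over $\Rsig$ whose entries are constants. It is \emph{valid} if it
satisfies $\fdep$.

\subsubsection*{RDF Graphs and Shape Expressions Schemas.}
Let $\Tsig$ be a finite set of \emph{shape names}. A \emph{type} is a shape
name or the symbol $\LitSym$. A \emph{typed graph} is a set of facts of two
forms. The first is $\Triple(n,p,m)$ with $n\in\IriSet\cup\BlankSet$,
$p\in\IriSet$, and $m\in\Dom$. We call this fact a \emph{$p$-edge of $n$}
leading to $m$, and we call $n$ and $m$ \emph{nodes}. The second is $T(n)$,
with $T$ a type and $n$ a node. A node may have any number of types.

A \emph{ShEx schema} $\ShexSch=(\Tsig,\delta)$ assigns to each $T\in\Tsig$ a
finite set $\delta(T)$ of \emph{triple constraints} $p\dbl S^\mu$, at most one
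for each predicate $p\in\IriSet$. Here $S$ is a type, and the
\emph{multiplicity} $\mu$ is $\ONE$ (exactly one), $\MAYBE$ (at most one),
$\PLUS$ (at least one), or $\MANY$ (any number).

\section{ShEx Schemas as Sets of Dependencies}\label{sec:shex}

The schema is expressed by a set $\shexdep$ of dependencies, in which free
variables are read universally. Each $p\dbl S^\mu\in\delta(T)$ contributes
\begin{align*}
\tconstr(T,S,p):\quad & T(x)\land\Triple(x,p,y)\Rightarrow S(y),\\
\atleast(T,p):\quad & T(x)\Rightarrow\exists y.\,\Triple(x,p,y)
  &&\text{if }\mu\in\{\ONE,\PLUS\},\\
\atmost(T,p):\quad & T(x)\land\Triple(x,p,y)\land\Triple(x,p,z)\Rightarrow y=z
  &&\text{if }\mu\in\{\ONE,\MAYBE\}.
\end{align*}
So a typed graph satisfies $\shexdep$ when, for every fact $T(n)$ with
$T\in\Tsig$ and every $p\dbl S^\mu\in\delta(T)$,
\begin{equation}\label{eq:local}
\text{all $p$-edges of $n$ lead to nodes of type $S$, and $\mu$ allows their
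number.}
\end{equation}

We say that a typed graph \emph{respects node kinds} if its nodes of type
$\LitSym$ are literals and its nodes with a type in $\Tsig$ are IRIs. This is
part of the notion of correct typing in~\cite{bls18}, but $\shexdep$ does not
enforce it. We treat solutions both without and with this requirement.

\section{Relational to RDF Data Exchange}\label{sec:exchange}

\begin{definition}[Data exchange setting]
A \emph{setting} $\DES=(\Rsch,\ShexSch,\stdep,\Fsig,\Fint)$ consists of a
relational schema, a ShEx schema, a finite set of st-tgds, a finite set of
function symbols called \emph{IRI constructors}, and their interpretation.
A constructor of arity $k$ is interpreted as a function $\Dom^k\to\IriSet$,
and distinct constructors have disjoint ranges. An st-tgd, or \emph{rule}, is
an implication $\varphi\Rightarrow\psi$ between conjunctions of atoms. Its
\emph{body} $\varphi$ is over $\Rsig$. Its \emph{head} $\psi$ is over
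$\Triple$, the types, and $\Fsig$, and uses only variables of the body.
\end{definition}

We use the same letter for a constructor and its interpretation.

\begin{definition}[Solution]\label{def:solution}
A typed graph $J$ is a \emph{solution} for a valid instance $I$ if
$I\cup J\cup\Fint\models\stdep$ and $J\models\shexdep$.
\end{definition}

A \emph{firing} of a rule in $I$ is a valuation that makes its body true in
$I$. It \emph{produces} the facts obtained by evaluating the head. Let $H_I$
be the set of all facts produced by firings in $I$. The first condition of
Definition~\ref{def:solution} then says exactly that $H_I\subseteq J$.

\section{Consistency}\label{sec:consistency}

\begin{definition}[Consistency]
A setting is \emph{consistent} if each valid instance of its source schema has
a solution.
\end{definition}

The following notions are those of~\cite{bls18}. A setting is
\emph{fully-typed} if each rule has the form
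\[
\varphi\Rightarrow\Triple(f(\vect{x}),p,o)\land T(f(\vect{x}))\land S(o),
\]
subject to three conditions:
\begin{itemize}
\item $T\in\Tsig$, and $p\dbl S^\mu\in\delta(T)$ for some $\mu$;
\item either $o$ is a variable and $S=\LitSym$, or $o=g(\vect{z})$ with
  $g\in\Fsig$ and $S\in\Tsig$;
\item throughout $\stdep$, each constructor is used with only one type.
\end{itemize}
Consider two rules, possibly two copies of one rule, with variables renamed
apart. Let their bodies be $\varphi_1,\varphi_2$ and their objects $o_1,o_2$.
They are \emph{contentious} if their subjects $f(\vect{x}_1),f(\vect{x}_2)$
have the same constructor, hence the same type $T$, if they have the same
predicate $p$, and if the multiplicity of $p$ in $\delta(T)$ is $\ONE$ or
$\MAYBE$. The setting is \emph{key-covered} if, for all contentious pairs and
all valid instances $I$,
\begin{equation}\label{eq:overlap}
I\cup\Fint\models\ \varphi_1\land\varphi_2\land\vect{x}_1=\vect{x}_2
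\Rightarrow o_1=o_2 .
\end{equation}

\begin{theorem}[Boneva, Lozano, and Staworko]\label{thm:main}
For a fully-typed setting with injective constructors, being consistent is
equivalent to being key-covered.
\end{theorem}

Being key-covered means that $H_I$ never has too many edges, and full typing
makes its edges lead to the right types. The only possible defect is a missing
edge, which we send to the sink.

Injectivity is not listed in the statement in~\cite{bls18}, but the proof
there invokes it, and the statement is false without it. Indeed, let
$\delta(T)=\{p\dbl\LitSym^{\ONE}\}$, let the first attribute of $R$ be a key,
and take the single rule
\[
R(x,y)\Rightarrow\Triple(f(x),p,y)\land T(f(x))\land\LitSym(y).
\]
This setting is key-covered. If $f(a)=f(b)$ for constants $a\neq b$, then the
valid instance $\{R(a,a),R(b,b)\}$ has no solution. For constructors that need
not be injective, Theorem~\ref{thm:main} and our proof remain valid once
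$\vect{x}_1=\vect{x}_2$ is replaced by $f(\vect{x}_1)=f(\vect{x}_2)$
in~\eqref{eq:overlap}.

The sink is a blank node with $\LitSym$ among its types.
Definition~\ref{def:solution} permits this, and the solution built
in~\cite{bls18} also gives the type $\LitSym$ to blank nodes. The theorem does
not depend on this freedom, as one sees by using a separate sink for each
type.

\begin{proposition}\label{prop:kinds}
A fully-typed setting with injective constructors is key-covered if and only
if each valid instance has a solution that respects node kinds.
\end{proposition}

Finally, the characterization is effective, because a failure
of~\eqref{eq:overlap} involves only the facts matched by two rule bodies.

\begin{theorem}[Boneva, Lozano, and Staworko]\label{thm:decidable}
Being key-covered is a decidable property of fully-typed settings with
injective constructors.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

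In a fully-typed, key-covered setting with injective constructors, one extra
node turns the exported facts into a solution, and one extra node per type
turns them into a solution that respects node kinds. Recursion in the schema
plays no role. These solutions witness consistency only: they identify unknown
values with one another, so in general they are not universal.

\appendix
\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:decidable} and
Proposition~\ref{prop:kinds}}\label{app:proofs}

Fix a fully-typed setting $\DES$ with injective constructors.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first unfold the definitions.

\begin{lemma}\label{lem:export}
Let $I$ be a valid instance.
\begin{enumerate}
\item Each node of $H_I$ has exactly one type, and $H_I$ satisfies the
  dependencies $\tconstr$ of $\shexdep$.
\item $H_I$ satisfies the dependencies $\atmost$ of $\shexdep$ if and only if
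  \eqref{eq:overlap} holds in $I$ for all contentious pairs.
\end{enumerate}
\end{lemma}

\begin{proof}
A node of $H_I$ is either a constant, with the sole type $\LitSym$, or an IRI
in the range of exactly one constructor, with the sole type of that
constructor. So if $T(n)\in H_I$ and $p\dbl S^\mu\in\delta(T)$, then all rules
producing $p$-edges of $n$ have the same subject constructor, have subject
type $T$, and therefore assert the type $S$ for their object. This gives
item~1.

It also shows that $H_I$ violates a dependency $\atmost$ exactly when two
contentious rules have firings with equal subjects
$f(\vect{a}_1)=f(\vect{a}_2)$ and different objects. By injectivity, the
subjects are equal exactly when $\vect{a}_1=\vect{a}_2$. This gives
item~2.\qed
\end{proof}

Suppose that $\DES$ is consistent. For each valid $I$, the set $H_I$ is
contained in a solution. The dependencies $\atmost$ pass to subsets, so $H_I$
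satisfies them. By Lemma~\ref{lem:export}, $\DES$ is key-covered.

Conversely, suppose that $\DES$ is key-covered and let $I$ be valid. Let
$\omega$ be a blank node; it does not occur in $H_I$. Let $N$ consist of
$\omega$ and the IRI nodes of $H_I$, and let $P$ be a nonempty finite set of
IRIs containing the predicates of $\ShexSch$. Define the typed graph
\begin{align*}
J=H_I&\cup\{T(\omega)\mid T\text{ is a type}\}\\
     &\cup\{\Triple(n,p,\omega)\mid n\in N,\ p\in P,\
            n\text{ has no $p$-edge in }H_I\}.
\end{align*}
Since $H_I\subseteq J$, it remains to check~\eqref{eq:local}. Let $T(n)\in J$
with $T\in\Tsig$, so that $n\in N$, and let $p\dbl S^\mu\in\delta(T)$.
\begin{itemize}
\item If $n$ has a $p$-edge in $H_I$, then $T(n)\in H_I$ and $n$ receives no
  new $p$-edge. By Lemma~\ref{lem:export}, its $p$-edges lead to nodes of type
  $S$, and there is only one of them if $\mu\in\{\ONE,\MAYBE\}$. As there is
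  at least one, $\mu$ allows their number.
\item Otherwise $n$ has exactly one $p$-edge in $J$, which every multiplicity
  allows. It leads to $\omega$, which has type $S$.
\end{itemize}
Hence $J$ is a solution for $I$.\qed

\subsection{Proof of Proposition~\ref{prop:kinds}}

If such solutions exist, then $\DES$ is consistent, hence key-covered.
Conversely, let $\DES$ be key-covered and $I$ valid. Choose a null literal
$\omega_{\LitSym}$ and distinct IRIs $\omega_T$, for $T\in\Tsig$, that are not
nodes of $H_I$.\footnote{Such IRIs exist even for infinite $I$. If some
constructor $f$ has positive arity, take values $f(b,\dots,b)$ with $b$ blank.
Otherwise $H_I$ has finitely many IRI nodes.}
Put $H'=H_I\cup\{T(\omega_T)\mid T\text{ is a type}\}$. Obtain $J$ from $H'$
by adding $\Triple(n,p,\omega_S)$ whenever $T(n)\in H'$,
$p\dbl S^\mu\in\delta(T)$, and $n$ has no $p$-edge in $H_I$.

We check~\eqref{eq:local} by the same two cases. The first is unchanged. In
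the second, $n$ has a single type $T$ and $\delta(T)$ has a single constraint
on $p$, so $n$ receives exactly one $p$-edge, and it leads to $\omega_S$,
which has type $S$. Lastly, discard $T(\omega_T)$ whenever $\omega_T$ lies on
no edge, so that only nodes are typed. This preserves~\eqref{eq:local} and
leaves a solution that respects node kinds.\qed

\subsection{Proof of Theorem~\ref{thm:decidable}}

Fix one of the finitely many contentious pairs. If a valuation $\nu$
falsifies~\eqref{eq:overlap} in a valid instance $I$, then it also does so in
the subset $\nu(\varphi_1)\cup\nu(\varphi_2)$ of $I$. This subset is valid,
because functional dependencies pass to subsets. Thus \eqref{eq:overlap} fails
in some valid instance if and only if there is a valuation $\nu$ of the
variables of the two rules by constants such that
\[
\nu(\varphi_1)\cup\nu(\varphi_2)\text{ is a valid instance},\qquad
\nu(\vect{x}_1)=\nu(\vect{x}_2),\qquad \nu(o_1)\neq\nu(o_2).
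\]
Constructors are injective and have disjoint ranges, so
$g(\vect{a})=g'(\vect{a}')$ holds exactly when $g=g'$ and
$\vect{a}=\vect{a}'$. The three conditions can therefore be read off from the
pattern of equalities among the values of the variables and the constants
written in the two rules. There are finitely many patterns, and we test each
of them.\qed

\end{document}
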